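# Cuts Do Not Control Network Regret in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a network of online learners must pay, relative to a single learner, when predictions lie in a general normed space. Ortega and Jafarkhani recently bounded this price in Hilbert spaces through a cut condition on the graph, which makes it a constant on expanders. We show that no algorithm extends this guarantee to all norms. For every graph that is tree-like at radius $r$, we construct a Banach space in which the price is $\Omega(\sqrt r)$ for all sufficiently long horizons. The bound holds against an oblivious adversary, even with full-information feedback, unbounded messages, and shared randomness. We also give a matching upper bound. On high-girth Ramanujan graphs with $N$ nodes, where the cut condition gives a factor below $9$, the worst-case price is $\Theta(\sqrt{\log N})$, and polynomial dimension is necessary and sufficient to reach it. Finally, we show that on bounded-degree graphs, edge corrections are optimal up to a constant among one-round black-box reductions, in every norm.

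## I. Introduction

For a single learner, online convex optimization is not tied to Euclidean geometry. Mirror descent with a suitable regularizer is essentially optimal in every norm [2], [3], and comparator-adaptive guarantees extend to Banach spaces [4]. In contrast, the sharp guarantees for networks of learners are mostly Euclidean. We ask whether this restriction is necessary.

To state the question, let $N$ nodes communicate over a graph. In round $t$, Node $n$ predicts $x_{n,t}$ and receives a convex loss $\ell_{n,t}$. The *network regret* against a comparator $u$ is
$$
R_T^{\mathrm{net}}(u):=\frac1{N^2}\sum_{t=1}^T\sum_{n,m}\bigl(\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\bigr).
$$
We call the ratio of the minimax network regret to the minimax regret of one learner the *price of decentralization*.

Ortega and Jafarkhani [1] bound this price with a black-box reduction. It adds weighted edge corrections to the feedback of arbitrary local learners, and its cost is determined by the total edge weight. The weights only need to satisfy one inequality per cut. On a bounded-degree expander, the cost is therefore constant, although typical nodes are $\Theta(\log N)$ hops apart. They prove this for scalar predictions and extend it to Hilbert spaces.

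It is natural to expect a constant price on expanders in every norm, perhaps with a different algorithm. The classical spaces support this guess. The cut condition remains valid in $\ell_p$ for $1\le p\le2$. It fails in $\ell_\infty^k$, but there the Euclidean algorithm already attains the single-learner rate $\sqrt{kT}$. We show that the guess is nevertheless false.

Our contributions are the following.

1. **A lower bound for every algorithm.** For every graph that is tree-like at radius $r$, we construct a Banach space with price $\Omega(\sqrt r)$ (Theorem IV.1). The construction also gives a standard mirror descent problem on which one learner has regret at most $\sqrt{2T}$, while the network has regret $\Omega(\sqrt{rT})$.
2. **The exact order on Ramanujan graphs.** We prove matching upper bounds. On high-girth Ramanujan graphs, the worst-case price is $\Theta(\sqrt{\log N})$. Thus, in the worst norm, no algorithm improves on plain forwarding of subgradients by more than a constant. Reaching this price takes dimension $N^{\Theta(1)}$ (Corollary VI.1).
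3. **Optimality of edge corrections.** On bounded-degree graphs, no one-round reduction improves the mass-optimal weights of [1] by more than a constant. If the reduction must work in every norm, shortest-path weights are optimal instead (Theorem VII.1).

*Organization.* Section II discusses earlier work, and Section III fixes the model. Sections IV and V prove the lower and upper bounds, which Section VI combines on Ramanujan graphs. Section VII treats one-round reductions, and Section VIII concludes. Two martingale lemmas are proved in the appendices.

## II. Related Work

### A. Online learning in general norms

Minimax regret is governed by sequential Rademacher complexity [6]. Pisier [7] showed how to turn martingale inequalities into smooth convex functions. Srebro et al. [2] used this to prove the universality of mirror descent, and Gatmiry et al. [3] removed a logarithmic loss. Cutkosky and Orabona [4] obtain comparator-adaptive learners in any norm from scalar coin betting [5].

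We use versions of several known tools. Appendix B follows the approach of [7], [2], [3]. Appendix A adapts the fractional covers of Alon et al. [8] and the chaining of Block et al. [9]. The predictor in Lemma IV.1 is a real-valued form of the closure algorithm [10].

### B. Decentralized online learning

Duchi et al. [11] analyze distributed dual averaging in general norms, with bounds that contain $\log N$ even on expanders. In Euclidean space with spectral gap $\gamma$, Wan et al. [12] obtain regret $O(\gamma^{-1/4}\sqrt{T\log N})$ at every node, and Yang et al. [13] treat compressed messages. Comparator-adaptive guarantees appear in [15], [1].

The lower bounds in [12], [14] use cycles. They give no growth with $N$ at constant spectral gap, which is the regime we address. Yarmoshik and Klimenko [17] use the logarithmic diameter of expanders in an offline lower bound. Their logarithm reflects a mismatch between local and global smoothness constants.

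### C. Cuts, paths, and embeddings

Expanders exhibit the logarithmic gap between cuts and multicommodity flows [18], [19]. Naor [20] showed that embedding an expander in a normed space with constant distortion requires polynomial dimension. Such an embedding invalidates a disagreement inequality, but does not itself limit all algorithms. For that, we must hide information from every neighborhood while keeping the problem easy for one learner. We hide it with a graph version of the number-on-the-forehead model of Chandra et al. [21].

## III. Problem setup

Let $\mathcal G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,N\}$. Write $d$ for its distance, $B(m,\rho)$ for its closed balls, and $\bar d:=N^{-2}\sum_{n,m}d(n,m)$. Predictions lie in a nonzero real reflexive Banach space $X$ with dual norm $\|\cdot\|_*$. All losses are convex and $1$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

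**Definition III.1 (Decentralized algorithm).** The nodes know $\mathcal G$, $X$, and $T$, and may share randomness. In each round, every node makes an integrable prediction, observes its entire local loss, and then exchanges arbitrary messages with its neighbors once.

The minimax network regret is
$$
\mathcal V_T(\mathcal G,X):=\inf_{\text{algorithms}}\ \sup_{(\ell_{n,t}),\ \|u\|\le1}\mathbb E\,R_T^{\mathrm{net}}(u),
$$
where the losses are fixed in advance. We write $\mathcal V_T(X)$ when $N=1$. Since the comparator radius is known here, lower bounds also apply to comparator-adaptive algorithms.

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Define
$$
\mathfrak R_T(X):=\sup\ \mathbb E\Bigl\|\sum_{t=1}^T\epsilon_tg_t\Bigr\|_*,
$$
where the supremum is over predictable sequences with $\|g_t\|_*\le1$. Then
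$$
\mathfrak R_T(X)\le\mathcal V_T(X)\le49\,\mathfrak R_T(X).\tag{1}
$$
This equivalence is known [6]. The left inequality follows from the losses $\epsilon_t\langle g_t,\cdot\rangle$, on which every learner has expected loss zero. The right one is the case $N=1$ of Theorem V.1.

**Definition III.2 (Tree-like graph).** For an integer $r\ge1$, the graph is *$r$-tree-like* if there is a set $W$ of at least $N/2$ nodes such that, for every $m\in W$, the ball $B(m,8r)$ induces a tree and has at most $N/2$ nodes.

Such a ball has at least $8r+1$ nodes, so $N\ge18$.

We also recall the reduction of [1], written for a general norm. For $x\in X^V$ and edge weights $\beta\ge0$, let
$$
D_N(x):=\frac1{N^2}\sum_{n,m}\|x_n-x_m\|,\qquad \operatorname{TV}_\beta(x):=\sum_{\{i,j\}\in E}\beta_{\{i,j\}}\|x_i-x_j\|.
$$
Let $\mu(\mathcal G,X)$ be the least total weight for which $D_N\le\operatorname{TV}_\beta$ on $X^V$. For $X=\mathbb R$, [1, Lemma IV.1] shows that this inequality holds if and only if every cut $(U,V\setminus U)$ has weight at least $2|U|(N-|U|)/N^2$. Integrating the scalar inequality gives $\mu(\mathcal G,X)=\mu(\mathcal G,\mathbb R)$ for every subspace $X$ of $L_1$. Up to isometry, these include $\ell_p^k$ for $1\le p\le2$.

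Given such weights, set $\lambda_n=1+N\sum_{e\ni n}\beta_e$. Node $n$ receives $a_{n,t}$ from a base learner, predicts $x_{n,t}=a_{n,t}/\lambda_n$, and takes $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$. It returns
$$
z_{n,t}=\frac1{\lambda_n}\Bigl(g_{n,t}+N\sum_{j:\{n,j\}\in E}\beta_{\{n,j\}}\zeta_{nj,t}\Bigr),
$$
where $\zeta_{nj,t}=-\zeta_{jn,t}$ is a subgradient of the norm at $x_{n,t}-x_{j,t}$. Then $\|z_{n,t}\|_*\le1$ and
$$
R_T^{\mathrm{net}}(u)\le\frac1N\sum_{n}\sum_{t=1}^T\langle z_{n,t},a_{n,t}-\lambda_nu\rangle.\tag{2}
$$
Indeed, round $t$ contributes at most $N^{-1}\sum_n\langle g_{n,t},x_{n,t}-u\rangle+D_N(x_t)$ to the left side. It contributes the same expression to the right side, with $\operatorname{TV}_\beta$ in place of $D_N$. With optimal weights, the average scale $\bar\lambda:=N^{-1}\sum_n\lambda_n$ equals $1+2\mu(\mathcal G,X)$.

## IV. The lower bound

**Theorem IV.1 (Price of a general norm).** *Let $\mathcal G$ be $r$-tree-like and let $M:=3N^3r$. There is a normed space $X_0$ of dimension at most $M^2$ such that $X:=\ell_2(X_0)$ satisfies*
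$$
\mathcal V_T(X)\le C\sqrt{MT}\quad(T\ge1),\qquad\quad \mathcal V_T(\mathcal G,X)\ge\frac1{31}\sqrt{rMT}\quad(T\ge Mr).
$$
*At $T=Mr$, both bounds also hold for $X_0$.*

The adversary draws a secret with one bit per node. Each node is told only about the bits outside its own ball of radius $r$. Consequently, no node within distance $r$ of Node $n$ knows bit $n$, and yet Node $n$ needs that bit to do well on distant losses. The main difficulty is to make the same problem easy for one learner, whose adversary may reveal partial information in any order. This is where the tree structure enters.

### A. A function class from the graph

Let $S:=\{0,1\}^V$ and $\Omega:=W\times S$. For $s\in S$, let $s^{m,\rho}$ be $s$ with all bits in $B(m,\rho)$ set to zero. Let $\rho_s(m,w)$ be the smallest integer $\rho\ge r$ with $s^{m,\rho}=w^{m,\rho}$. Define $f_s:\Omega\to[0,1]$ by
$$
f_s(m,w):=\frac1r\sum_{\rho=r}^{2r-1}\mathbf 1\{s^{m,\rho}=w^{m,\rho}\}=\max\Bigl\{0,\ 2-\frac{\rho_s(m,w)}r\Bigr\}.
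$$
For nonempty $Q\subseteq S$, put $f_Q(\omega):=\min_{s\in Q}f_s(\omega)$. The next lemma bounds the total amount by which this pessimistic prediction can be corrected, independently of $N$ and $r$.

**Lemma IV.1 (Bounded total correction).** *Let $Q_0=S$. For $i=1,\dots,k$, let $\omega_i\in\Omega$ and $y_i>f_{Q_{i-1}}(\omega_i)$, and suppose that $Q_i:=\{s\in Q_{i-1}:f_s(\omega_i)\ge y_i\}$ is nonempty. Then*
$$
\sum_{i=1}^k\bigl(y_i-f_{Q_{i-1}}(\omega_i)\bigr)\le6.
$$

*Proof.* Write $\omega_i=(m_i,w_i)$ and $\rho_i:=(2-y_i)r\in[r,2r)$. The condition $f_s(\omega_i)\ge y_i$ says exactly that $s$ agrees with $w_i$ outside $B(m_i,\rho_i)$. Hence $Q_i$ is a subcube whose set of free coordinates is
$$
U_i:=\bigcap_{j\le i}B(m_j,\rho_j).
$$
Each step strictly shrinks the subcube, so $U_i\neq\varnothing$ for $i<k$.

Fix $1<i<k$, and let $s\in Q_{i-1}$ minimize $f_s(\omega_i)$. Since $\rho_s(\omega_i)>\rho_i\ge r$, the strings $s$ and $w_i$ differ at a node $v$ with $d(m_i,v)=\rho_s(\omega_i)$. The members of $Q_i$ agree with $w_i$ at $v$, so $v\in U_{i-1}$. Moreover,
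$$
y_i-f_{Q_{i-1}}(\omega_i)\le\frac{d(m_i,v)-\rho_i}r.\tag{3}
$$

Take any $v_1,v_2\in U_i$. The nodes $v,v_1,v_2$ lie in $B(m_1,2r)$, and therefore $m_i\in B(m_1,4r)$. Shortest paths between these four nodes stay in the tree $B(m_1,8r)$. The four-point condition for tree metrics [22] gives
$$
\begin{aligned}
d(v_1,v_2)+d(m_i,v)&\le\max\{d(v_1,m_i)+d(v_2,v),\ d(v_2,m_i)+d(v_1,v)\}\\
&\le\rho_i+\operatorname{diam}U_{i-1}.
\end{aligned}
$$
Thus the right side of (3) is at most $(\operatorname{diam}U_{i-1}-\operatorname{diam}U_i)/r$. The terms with $1<i<k$ sum to at most $\operatorname{diam}(U_1)/r\le4$. The first and last terms are at most one each. ∎

Chaining turns this bound into a martingale inequality. The proof is in Appendix A.

**Lemma IV.2 (Constant sequential complexity).** *For every $T$ and every predictable sequence $\omega_t\in\Omega$,*
$$
\mathbb E\max_{s\in S}\Bigl(\sum_{t=1}^T\epsilon_tf_s(\omega_t)\Bigr)^2\le CT.
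$$

### B. A representation in polynomial dimension

Choose Euclidean unit vectors $\xi(s)\in\mathbb R^{3N^2}$, for $s\in S$, with $|\langle\xi(s),\xi(s')\rangle|\le N^{-1/2}$ whenever $s\ne s'$. Such vectors exist: by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^Ne^{-3N/2}<1$.

Divide $\mathbb R^M$ into slots of size $3N^2$, indexed by $(m,\rho)\in V\times\{r,\dots,2r-1\}$. Let $u_s$ contain $\xi(s^{m,\rho})$ in every slot $(m,\rho)$. For $(m,w)\in\Omega$, let $e_{m,w}$ contain $\xi(w^{m,\rho})/r$ in each slot with first index $m$, and zero elsewhere. Then
$$
|\langle e_\omega,u_s\rangle|\le1,\qquad\langle e_{m,s},u_s\rangle=1,\qquad|\langle e_\omega,u_s\rangle-f_s(\omega)|\le N^{-1/2}.\tag{4}
$$

Let $\mathcal E$ be the span of the vectors $e_\omega$, with the norm $\|\cdot\|_{\mathcal E}$ whose unit ball is $\operatorname{conv}\{\pm e_\omega\}$. We regard each $u_s$ as an element of $\mathcal E^*$ and set
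$$
\mathcal P:=\operatorname{conv}\{u_s:s\in S\},\qquad\nu(\theta):=\max_{s\in S}|\langle\theta,u_s\rangle|\le\|\theta\|_{\mathcal E}.
$$

**Lemma IV.3 (Hidden bit).** *Let $m\in W$, and let $s'$ be $s$ with bit $n$ flipped. If $d(m,n)\le r$, then $e_{m,s}=e_{m,s'}$. If $d(m,n)\ge2r$, then $\langle e_{m,s}+e_{m,s'},y\rangle\le5/4$ for every $y\in\mathcal P$.*

*Proof.* In the first case, bit $n$ is erased in every slot that $e_{m,s}$ uses. In the second case, it suffices to take $y=u_w$. The string $w$ differs at $n$ from one of $s,s'$, so one of $f_w(m,s)$ and $f_w(m,s')$ is zero. By (4), the sum is at most $1+N^{-1/2}\le5/4$. ∎

The error $N^{-1/2}$ in (4) is small enough to preserve Lemma IV.2 over all $2^N$ secrets. Appendix B uses this to obtain a smooth potential.

**Lemma IV.4 (Smooth potential).** *There are an absolute constant $L>0$ and a convex function $\Psi:\mathcal E\to\mathbb R$ such that $\nu^2\le\Psi\le2\nu^2$ and*
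$$
\Psi(\theta+h)+\Psi(\theta-h)-2\Psi(\theta)\le L\|h\|_{\mathcal E}^2\qquad\text{for all }\theta,h\in\mathcal E.
$$

### C. The space

So far, comparators are measured through $\nu$ and subgradients through $\|\cdot\|_{\mathcal E}$. We merge the two into one dual pair by taking $M$ copies. Let $Y:=\mathcal E^M$, with
$$
\|\theta\|_Y:=\max\Bigl\{\sum_{b=1}^M\nu(\theta_b),\ \Bigl(\sum_{b=1}^M\|\theta_b\|_{\mathcal E}^2\Bigr)^{1/2}\Bigr\}.
$$
Set $X_0:=Y^*$ and $X:=\ell_2(X_0)$, so that $X^*=\ell_2(Y)$. A point $x\in X$ has blocks $x_{j,b}\in\mathcal E^*$, where $j\ge1$ and $1\le b\le M$.

**Lemma IV.5 (One learner).** *For every $T$, we have $\mathfrak R_T(X_0)\le\mathfrak R_T(X)\le\sqrt{(1+L/2)MT}$.*

*Proof.* The first inequality holds because $Y$ is a subspace of $X^*$. Since $\dim\mathcal E\le M$, John's theorem gives a Euclidean norm $|\cdot|$ on $\mathcal E$ with $|\theta|\le\|\theta\|_{\mathcal E}\le\sqrt M|\theta|$. On $X^*$, define
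$$
F(\theta):=M\sum_{j,b}\bigl(\Psi(\theta_{j,b})+|\theta_{j,b}|^2\bigr).
$$
This sum is finite, and $F(0)=0$. Cauchy–Schwarz gives $(\sum_b\nu(\theta_{j,b}))^2\le M\sum_b\Psi(\theta_{j,b})$. Also, $\|\theta_{j,b}\|_{\mathcal E}^2\le M|\theta_{j,b}|^2$. Hence $\|\theta\|_*^2\le F(\theta)$. By Lemma IV.4,
$$
F(\theta+h)+F(\theta-h)-2F(\theta)\le M(L+2)\sum_{j,b}\|h_{j,b}\|_{\mathcal E}^2\le M(L+2)\|h\|_*^2.
$$
Each step $\epsilon_tg_t$ therefore raises the expectation of $F$ by at most $(1+L/2)M$. Jensen's inequality concludes the proof. ∎

### D. The loss sequence

**Counterexample 1 (Hidden-bit losses).** Let $T\ge Mr$, $J:=\lfloor T/(Mr)\rfloor$, and $\alpha:=J^{-1/2}$. Define the compact convex set
$$
\mathcal K:=\{x\in X:\ x_{j,b}\in\alpha\mathcal P\text{ for }j\le J,\ \ x_{j,b}=0\text{ for }j>J\}.
$$
Split the first $JMr$ rounds into epochs of length $r$, indexed by the pairs $(j,b)$ with $j\le J$ and $b\le M$. Draw an independent uniform secret $s(j,b)\in S$ for each epoch. Throughout that epoch, each Node $m\in W$ receives
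$$
\ell_{m,t}(x):=\tfrac12\bigl(\operatorname{dist}(x,\mathcal K)-\langle e_{m,s(j,b)},x_{j,b}\rangle\bigr).
$$
All other losses are zero. The comparator $u\in\mathcal K$ has $\alpha u_{s(j,b)}$ in block $(j,b)$ for $j\le J$.

*Proof of Theorem IV.1.* The single-learner bounds follow from Lemma IV.5 and (1).

We first check that Counterexample 1 is valid. A vector with one block equal to $e_\omega$ and all others zero has dual norm at most one. So the losses are convex and $1$-Lipschitz. For $\theta\in X^*$,
$$
\langle\theta,u\rangle\le\alpha\sum_{j\le J}\sum_b\nu(\theta_{j,b})\le\alpha\sum_{j\le J}\|\theta_j\|_Y\le\|\theta\|_*,
$$
and hence $\|u\|\le1$.

Fix a round $t$ in epoch $(j,b)$, and write $s=s(j,b)$. If $y$ is a nearest point of $\mathcal K$ to $x$, then every $m\in W$ satisfies
$$
\ell_{m,t}(x)\ge-\tfrac12\langle e_{m,s},y_{j,b}\rangle\ge-\tfrac\alpha2=\ell_{m,t}(u).\tag{5}
$$
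Thus every term of the network regret is nonnegative.

The current losses can influence $x_{n,t}$ only through nodes within distance $r$ of $n$. By Lemma IV.3, flipping $s_n$ changes none of their losses. Condition on the shared randomness, the other secrets, and all bits of $s$ except $s_n$. Then $x_{n,t}$ is fixed, while $s_n$ is uniform. For $m\in W$ with $d(m,n)\ge2r$, (5) and Lemma IV.3 give
$$
\mathbb E\bigl[\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\bigr]\ge\frac\alpha2\Bigl(1-\frac58\Bigr)=\frac{3\alpha}{16}.
$$
By Definition III.2, there are at least $N^2/4$ such pairs $(m,n)$. Since $J\ge T/(2Mr)$,
$$
\mathbb E\,R_T^{\mathrm{net}}(u)\ge\frac{3\alpha}{64}JMr=\frac3{64}\sqrt J\,Mr\ge\frac1{31}\sqrt{rMT}.
$$
Some fixed choice of the secrets attains this bound. When $T=Mr$, we have $J=1$, and the same construction takes place in $X_0$. ∎

By (5), the comparator minimizes every local loss in every round, so the bound does not rely on conflicting objectives. The proof also covers $q$ exchanges per round. Epochs of length $\lceil r/q\rceil$ then give a price of $\Omega(\sqrt{r/q})$.

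### E. Two consequences

The main theorem of [1] bounds the network regret by $N^{-1}\sum_n\operatorname{Reg}_T(\lambda_nu)$ when the base learners have regret bound $\operatorname{Reg}_T$. We first rule out small scales in such a bound, whatever the algorithm.

**Corollary IV.1 (Comparator-adaptive transfer).** *Let $\mathcal G$, $X_0$, and $T=Mr$ be as in Theorem IV.1. There is a base learner in $X_0$ with*
$$
\operatorname{Reg}_T(v)=1+\|v\|\Bigl(C\sqrt{MT}+\sqrt{T\log(1+24T^2\|v\|^2)}\Bigr).
$$
*Any decentralized algorithm that guarantees $\mathbb E\,R_T^{\mathrm{net}}(u)\le N^{-1}\sum_n\operatorname{Reg}_T(\lambda_nu)$, for fixed scales $\lambda_n>0$, has $\bar\lambda\ge c\sqrt r$.*

*Proof.* By [4], the product of a scalar learner and a unit-ball learner has regret at most the scalar regret at $\|v\|$ plus $\|v\|$ times the unit-ball regret. For the first, use the KT learner, whose regret at $y$ is at most $1+|y|\sqrt{T\log(1+24T^2y^2)}$ [5]. For the second, use Theorem V.1 with $N=1$, together with Lemma IV.5.

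We may assume $\bar\lambda\le\sqrt r$. Then $\lambda_n\le M$ and $T\le M^2$, so for $\|u\|\le1$ each logarithm is at most $M$. Theorem IV.1 gives $\sqrt{rMT}/31\le1+C\bar\lambda\sqrt{MT}$. The left side is at least two, and the claim follows. ∎

In the constrained setting of mirror descent and dual averaging [11], the lower bound holds for all $T\ge r$ and needs only linear losses.

**Corollary IV.2 (Mirror descent setting).** *Let $\mathcal G$ be $r$-tree-like and $T\ge r$. There are a polytope $\mathcal K$ in a finite-dimensional normed space and a $1$-strongly convex function $\psi:\mathcal K\to[0,1]$ with the following property. Every decentralized algorithm that predicts in $\mathcal K$ has expected network regret at least $c\sqrt{rT}$ against some $u\in\mathcal K$, on some sequence of linear $1$-Lipschitz losses.*

For comparison, one learner running dual averaging with $\psi$ has regret at most $\sqrt{2T}$.

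*Proof.* Along every line, $\Psi$ is convex and becomes concave after subtracting a quadratic. It is therefore differentiable, with
$$
\Psi(\theta+h)\le\Psi(\theta)+\langle h,\nabla\Psi(\theta)\rangle+\tfrac L2\|h\|_{\mathcal E}^2.
$$
The conjugate $\Psi^*$ of such a function is $(1/L)$-strongly convex in the dual norm [23]. On $\mathcal P$, we have $0\le\Psi^*\le\sup_\theta(\nu(\theta)-\nu(\theta)^2)\le1/4$.

Let $J=\lfloor T/r\rfloor$ and $\alpha=2/\sqrt{LJ}$. Equip $(\mathcal E^*)^J$ with the maximum of the block norms, and set
$$
\mathcal K=(\alpha\mathcal P)^J,\qquad\psi(x)=L\alpha^2\sum_{j=1}^J\Psi^*(x_j/\alpha).
$$
Then $\psi$ is $1$-strongly convex with values in $[0,1]$. Use $J$ epochs of length $r$ with independent uniform secrets $s(j)$, losses $-\langle e_{m,s(j)},x_j\rangle$ for $m\in W$, and comparator blocks $\alpha u_{s(j)}$. As in the proof of Theorem IV.1, all regret terms are nonnegative, and at least a quarter of those in each epoch have mean at least $3\alpha/8$. The total is at least $3\alpha Jr/32\ge c\sqrt{rT}$. ∎

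## V. A matching upper bound

The upper bound uses dual averaging with delayed or gossiped subgradients, as in [16], [11]. We build its potential from the single-learner game, so that no strongly convex regularizer needs to be assumed.

**Theorem V.1 (Upper bound in every norm).** *For every $\mathcal G$, $X$, and $T$, a deterministic algorithm with predictions in the unit ball guarantees*
$$
R_T^{\mathrm{net}}(u)\le49\,\sigma\,\mathfrak R_T(X)\qquad\text{for all }\|u\|\le1,
$$
*with $\sigma^2=1+\bar d$. If $X$ has finite dimension and $\mathcal G$ has a symmetric doubly stochastic gossip matrix $P$ with second singular value $1-\gamma<1$, the bound is also achievable with $\sigma^2=(2+\log\dim X)/\gamma$.*

*Proof.* Let $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$, let $\bar g_t$ be their average over the nodes, and put $\theta_t=-\sum_{k\le t}\bar g_k$. We first give estimates $\theta_{n,t}$, available to Node $n$ before round $t$, with
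$$
\frac1N\sum_n\|\theta_{n,t}-\theta_t\|_*\le\sigma^2.\tag{6}
$$
In the first case, the nodes forward all subgradients and sum the terms of $\theta_t$ that they have received. Node $n$ misses at most $1+d(n,m)$ subgradients of Node $m$, which gives (6). In the second case, take $\theta_{n,t}=-\sum_{k=1}^{t-1}(P^kg_{t-k})_n$. Comparing with the Euclidean norm from John's theorem bounds the left side of (6) by
$$
1+\sum_{k\ge1}\min\bigl\{2,\ \sqrt{\dim X}\,(1-\gamma)^k\bigr\}\le\frac{2+\log\dim X}\gamma.
$$

Next, write $\mathfrak R=\mathfrak R_T(X)$ and define
$$
\phi_k(\theta):=\sup\ \mathbb E\Bigl\|\theta+\sigma\sum_{t=1}^k\epsilon_th_t\Bigr\|_*,\qquad\Phi:=\frac1T\sum_{k=0}^{T-1}\phi_k,
$$
with the supremum over predictable sequences in the dual unit ball. These functions are convex and $1$-Lipschitz. For $k\le T$, we have $\|\theta\|_*\le\phi_k(\theta)\le\|\theta\|_*+\sigma\mathfrak R$. If $\|h\|_*\le\sigma$, then $\phi_k(\theta+h)+\phi_k(\theta-h)\le2\phi_{k+1}(\theta)$. Averaging over $k$ bounds the second difference of $\Phi$ with step $h$ by $2\sigma\mathfrak R/T$.

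Multiplying the step by an integer $i\ge1$ multiplies this bound by at most $i^2$. So, for $x\in\partial\Phi(\theta)$ and $\|h\|_*\le i\sigma$,
$$
\Phi(\theta+h)-\Phi(\theta)-\langle h,x\rangle\le\Phi(\theta+h)+\Phi(\theta-h)-2\Phi(\theta)\le\frac{2i^2\sigma\mathfrak R}T.
$$
If also $x'\in\partial\Phi(\theta')$ and $\|\theta'-\theta\|_*\le i\sigma$, convexity gives
$$
\langle h,x'-x\rangle\le\Phi(\theta'+h)-\Phi(\theta)-\langle\theta'+h-\theta,x\rangle\le\frac{8i^2\sigma\mathfrak R}T.
$$
Maximizing over $h$ and choosing the smallest valid $i$ yields
$$
\|x'-x\|\le\frac{8\mathfrak R}T\Bigl(1+\frac{\|\theta'-\theta\|_*}\sigma\Bigr).\tag{7}
$$

Node $n$ predicts any $x_{n,t}\in\partial\Phi(\theta_{n,t})$. For the analysis, take $y_t\in\partial\Phi(\theta_t)$. Since $\langle\bar g_t,y_t\rangle\le\Phi(\theta_{t-1})-\Phi(\theta_t)$,
$$
\sum_t\langle\bar g_t,y_t-u\rangle\le\Phi(0)-\Phi(\theta_T)+\|\theta_T\|_*\le\sigma\mathfrak R.
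$$
Convexity and the Lipschitz bound give
$$
\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\le\langle g_{m,t},y_t-u\rangle+\|x_{n,t}-y_t\|+2\|x_{m,t}-y_t\|.
$$
By (6), (7), and $\sigma\ge1$, the node average of $\|x_{n,t}-y_t\|$ is at most $16\sigma\mathfrak R/T$. Summing gives the bound $(1+3\cdot16)\sigma\mathfrak R$. ∎

## VI. Ramanujan graphs as a concrete instance

The two theorems match whenever the graph is $r$-tree-like with $r=\Omega(\bar d)$. This covers paths, cycles, and complete binary trees. It also covers the best-connected graphs of bounded degree. Lubotzky, Phillips, and Sarnak [24] construct infinitely many $6$-regular graphs with second adjacency eigenvalue at most $2\sqrt5$ and girth at least $\frac23\log_5N$.

**Corollary VI.1 (Price on Ramanujan graphs).** *For all sufficiently large graphs in this family, the following hold.*

1. *If $X$ is a Hilbert space or a subspace of $L_1$, the reduction of [1] has $\bar\lambda<9$, and $\mathcal V_T(\mathcal G,X)\le C\,\mathcal V_T(X)$.*
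2. *For every $T\ge N^4$,*
$$
c\sqrt{\log N}\le\sup_X\frac{\mathcal V_T(\mathcal G,X)}{\mathcal V_T(X)}\le C\sqrt{\log N}.
$$
3. *A price of order $\sqrt{\log N}$ occurs at some horizon in dimension $N^{O(1)}$, and it requires dimension $N^{\Omega(1)}$.*

*Proof.* The eigenvalue bound implies that at least $(6-2\sqrt5)|U|(N-|U|)/N$ edges leave any set $U$. The uniform weights $\beta_e=2/((6-2\sqrt5)N)$ therefore satisfy the cut condition. Their total over the $3N$ edges is below $4$, so $\bar\lambda<9$. As the base learner of Node $n$, use $\lambda_n$ times the single-node learner of Theorem V.1. Then (2) and (1) prove the first claim.

Let $r=\lfloor\frac1{25}\log_5N\rfloor$. For large $N$, the girth exceeds $16r+1$, and $|B(m,8r)|\le2\cdot5^{8r}\le N/2$. Thus the graph is $r$-tree-like, and $Mr\le N^4$. Expansion gives $\bar d=O(\log N)$. Theorems IV.1 and V.1, together with (1), prove the second claim.

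For the third, use $X_0$ at $T=Mr$. Conversely, the lazy random walk has constant $\gamma$, so Theorem V.1 bounds the price by $C\sqrt{1+\log\dim X}$. ∎

## VII. Limits of one-round reductions

The algorithm of Theorem V.1 is not a black-box reduction. We now ask how small the scales can be if we keep the interface of [1] but allow any feedback rule.

**Definition VII.1 (One-round reduction).** Fix scales $\lambda_n>0$. Node $n$ predicts $a_{n,t}/\lambda_n$. After the exchange of round $t$, it computes $z_{n,t}$, with $\|z_{n,t}\|_*\le1$, by any deterministic rule from the predictions and subgradients that can have reached it. We require (2) for all horizons, base-learner outputs, losses, valid subgradients, and comparators.

**Theorem VII.1 (Edge corrections are optimal).** *If $\mathcal G$ has maximum degree $d_{\max}\ge1$, every one-round reduction in $X$ satisfies*
$$
\bar\lambda\ge\max\Bigl\{1,\ \frac{\mu(\mathcal G,X)}{4d_{\max}}\Bigr\}.
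$$

*Proof.* We use (2) with $T=1$. Zero predictions and a common linear loss of norm one give $\bar\lambda\ge1$.

Let $c_n(x)$ be the value of $\lambda_nz_{n,1}$ when the predictions are $x$ and all subgradients vanish. It depends only on the predictions in $B(n,1)$, and $\|c_n(x)\|_*\le\lambda_n$. With zero losses, (2) holds for every $u$, which forces $\sum_nc_n(x)=0$.

Now let the loss of Node $m$ be the distance to the segment $[x_m,u]$. Zero is still a valid subgradient at $x_m$. Take $u=kv$ for a fixed $v\ne0$, and let $k\to\infty$. Then (2) gives
$$
\frac1N\sum_n\langle c_n(x),x_n\rangle\ge\frac1{N^2}\sum_{n,m}\operatorname{dist}(x_n-x_m,\mathbb R_+v)\ge\frac12D_N(x).\tag{8}
$$
For the last step, the convex function $\tau\mapsto\|y-\tau v\|$ is at least $\|y\|$ on one of the two half-lines. Hence the pairs $(n,m)$ and $(m,n)$ together contribute at least $\|x_n-x_m\|$.

Let $x^{(m)}$ agree with $x$ on Nodes $1,\dots,m$ and vanish elsewhere. The vectors $h_n^m:=c_n(x^{(m)})-c_n(x^{(m-1)})$ sum to zero over $n$, vanish outside $B(m,1)$, and have norm at most $2\lambda_n$. Therefore,
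$$
\sum_n\langle c_n(x)-c_n(0),x_n\rangle=\sum_{m,n}\langle h_n^m,x_n-x_m\rangle\le2\sum_{\{i,j\}\in E}(\lambda_i+\lambda_j)\|x_i-x_j\|.
$$
Replacing $x$ by $-x$ changes no distance, so we may assume $\sum_n\langle c_n(0),x_n\rangle\le0$. With (8), this shows that the weights $\beta_{\{i,j\}}=4(\lambda_i+\lambda_j)/N$ satisfy $D_N\le\operatorname{TV}_\beta$. Their total is at most $4d_{\max}\bar\lambda$. ∎

Thus the scale $1+2\mu(\mathcal G,X)$ is within a factor $1+8d_{\max}$ of the best possible. In Hilbert spaces, this is the mass-optimal scale of [1].

The shortest-path weights of [1] work in every norm by the triangle inequality, and they have total weight $\bar d$. In $\ell_\infty^N$, the points $x_n=d(n,\cdot)$ satisfy $\|x_n-x_m\|=d(n,m)$, so $\mu(\mathcal G,\ell_\infty^N)=\bar d$. On the graphs of Section VI, the best scale that works in every norm is therefore $\Theta(\log N)$.

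## VIII. Conclusion

The constant price that cuts provide on expanders depends on the geometry of the predictions. On high-girth Ramanujan graphs, the price is $\Theta(1)$ for subspaces of $L_1$ and $\Theta(\sqrt{\log N})$ in the worst norm, while one-round reductions need scale $\Theta(\log N)$ in the worst norm. Our hard space is built from the graph, and our argument needs tree-like neighborhoods. We have not determined the worst-norm price on graphs with many short cycles, such as the hypercube.

## Appendix A. Proof of Lemma IV.2

Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. If $Z\ge0$ and $\mathbb Ee^Z\le A$, then $\Pr(Z>\log A+x)\le e^{-x}$, and hence
$$
\|Z\|_2\le\log A+2.\tag{9}
$$

*Predictable approximations.* For each level $j\ge1$, let $I_j$ contain each $t\le T$ independently with probability $p_j=\min\{1,8^j/T\}$. These sets are independent of the signs. A level-$j$ *advice* is a vector of nonnegative integers $(k_t)$, supported on $I_j$, with sum at most $6\cdot2^j$. There are at most $A_j:=(1+|I_j|)^{6\cdot2^j}$ such vectors.

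Each advice defines a predictable sequence $(h_t)$ as follows. Start with $Q=S$. At time $t$, replace $Q$ by
$$
\{s\in Q:f_s(\omega_t)\ge f_Q(\omega_t)+k_t2^{-j}\},
$$
unless this set is empty. Then output $h_t=f_Q(\omega_t)$. Level zero has only the zero sequence, and $A_0=1$.

*Approximation error.* Fix the signs and a secret $s$. At each $t\in I_j$, choose $k_t=\lfloor2^j(f_s(\omega_t)-f_Q(\omega_t))\rfloor$. This keeps $s$ in $Q$, and Lemma IV.1 shows that it is a valid advice. Denote its output by $h^{j,s}$, and set $h^{0,s}=0$.

Call $t$ *critical* if $f_s(\omega_t)-f_Q(\omega_t)\ge2^{-j}$ before the update. This depends on $I_j$ only through earlier times. At most $6\cdot2^j$ critical times belong to $I_j$. So the expected number of critical times outside $I_j$ is at most
$$
6\cdot2^j\,\frac{1-p_j}{p_j}\le6\cdot4^{-j}T.
$$
At all other times, $0\le f_s(\omega_t)-h_t^{j,s}<2^{-j}$. Writing $\mathbb E_I$ for the expectation over the sets, we obtain, for all $j\ge0$,
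$$
\mathbb E_I\sum_t\bigl(f_s(\omega_t)-h_t^{j,s}\bigr)^2\le7\cdot4^{-j}T.
$$
The differences $\Delta^{j,s}:=h^{j,s}-h^{j-1,s}$ thus satisfy $\mathbb E_I\sum_t(\Delta_t^{j,s})^2\le70\cdot4^{-j}T$. Since $p_j=1$ for large $j$, we also have $f_s(\omega_t)=\sum_{j\ge1}\Delta_t^{j,s}$.

*Chaining.* Let $\eta_j=2^{3j/2}/\sqrt T$, and let $Z_j$ be the positive part of
$$
\max_\Delta\Bigl(\eta_j\Bigl|\sum_t\epsilon_t\Delta_t\Bigr|-\frac{\eta_j^2}2\sum_t\Delta_t^2\Bigr).
$$
Here $\Delta$ ranges over the differences of a level-$j$ sequence and a level-$(j-1)$ sequence. For any predictable $\Delta$, the variable $\exp(\pm\eta_j\sum_t\epsilon_t\Delta_t-\eta_j^2\sum_t\Delta_t^2/2)$ has mean at most one. Given the sets, we therefore have $\mathbb Ee^{Z_j}\le3A_jA_{j-1}$.

Since $\mathbb E|I_j|\le8^j$, (9) gives $\|\log(1+|I_j|)\|_2\le Cj$. Applying (9) to $Z_j$, conditionally on the sets, now gives $\|Z_j\|_2\le Cj2^j$.

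For fixed signs and $s$, apply the definition of $Z_j$ to $\Delta^{j,s}$, sum over $j$, and average over the sets:
$$
\Bigl|\sum_t\epsilon_tf_s(\omega_t)\Bigr|\le\sum_{j\ge1}\Bigl(\frac{\mathbb E_IZ_j}{\eta_j}+35\cdot2^{-j/2}\sqrt T\Bigr).
$$
The right side does not depend on $s$. Its $L_2$ norm is at most $C\sqrt T\sum_jj2^{-j/2}$, and this series converges. ∎

## Appendix B. Proof of Lemma IV.4

For a predictable sequence $\omega_t$, write $\Theta_T:=\sum_{t\le T}\epsilon_te_{\omega_t}$.

*Fixed horizons.* Let
$$
Z:=\frac N{\sqrt T}\max_{s\in S}\Bigl|\sum_{t\le T}\epsilon_t\bigl(\langle e_{\omega_t},u_s\rangle-f_s(\omega_t)\bigr)\Bigr|.
$$
By (4) and $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^Z\le2^{N+1}e^{N/2}$. So (9) gives $\|Z\|_2\le2N$. Together with Lemma IV.2, this yields an absolute constant $C_0$ with
$$
\mathbb E\,\nu(\Theta_T)^2\le C_0T\qquad\text{for every }T.\tag{10}
$$

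*Stopping times.* Let $\tau\ge1$ be a bounded stopping time. For $j\ge0$, put $H_j:=\nu(\Theta_{\tau\wedge2^{j+1}}-\Theta_{\tau\wedge2^j})$, and let $H:=\sum_jH_j$. Since $\nu^2$ is convex, optional stopping and (10) give
$$
\mathbb E\bigl[H_j^2\mid\epsilon_1,\dots,\epsilon_{2^j}\bigr]\le C_02^j\,\mathbf 1\{\tau>2^j\}.
$$
For $i<j$, the variable $H_i$ is determined by these first $2^j$ signs. Also, $\sum_{2^j<\tau}2^j\le2\tau$ and $\sum_{2^j<\tau}2^{j/2}\le4\sqrt\tau$. Expanding the square gives
$$
\mathbb EH^2\le2C_0\,\mathbb E\tau+8\,\mathbb E\bigl[H\sqrt{C_0\tau}\bigr]\le34C_0\,\mathbb E\tau+\tfrac12\mathbb EH^2.
$$
Since $\nu(\Theta_\tau)\le1+H$, we conclude that $\mathbb E\,\nu(\Theta_\tau)^2\le C_1\mathbb E\tau$, where $C_1:=2+136C_0$. This also holds for $\tau\equiv0$.

*The potential.* Define
$$
\Psi_0(\theta):=\sup\ \mathbb E\bigl[\nu(\theta+\Theta_\tau)^2-2C_1\tau\bigr],
$$
with the supremum over predictable sequences and bounded stopping times $\tau\ge0$. This function is convex. Taking $\tau=0$ gives $\Psi_0\ge\nu^2$, and the stopping-time bound gives $\Psi_0\le2\nu^2$. Taking a first step along $e_\omega$ and then continuing nearly optimally shows that
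$$
\Psi_0(\theta+e_\omega)+\Psi_0(\theta-e_\omega)-2\Psi_0(\theta)\le4C_1.
$$
For every integer $i$, the second difference with step $ie_\omega$ is then at most $4C_1i^2$.

The functions $k^{-2}\Psi_0(k\,\cdot)$ are convex and lie between $\nu^2$ and $2\nu^2$. As $k\to\infty$, a subsequence therefore converges uniformly on compact sets to a convex function $\Psi$ with the same bounds. For every real $a$, the second difference of $\Psi$ with step $ae_\omega$ is at most $4C_1a^2$.

Finally, every $h\in\mathcal E$ is a convex combination of the vectors $\pm\|h\|_{\mathcal E}e_\omega$. The second difference of $\Psi$ is a convex function of its step, so the lemma holds with $L=4C_1$. ∎

## References

[1] T. Ortega and H. Jafarkhani, "Black-box comparator-adaptive network regret," arXiv preprint, Nov. 2026.

[2] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," *NeurIPS*, 2011.

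[3] K. Gatmiry, J. Schneider, and S. Jegelka, "Computing optimal regularizers for online linear optimization," arXiv:2410.17336, 2024.

[4] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," *COLT*, 2018.

[5] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[6] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, 2015.

[7] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, 1975.

[8] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," *STOC*, 2021.

[9] A. Block, Y. Dagan, and A. Rakhlin, "Majorizing measures, sequential complexities, and online learning," *COLT*, 2021.

[10] D. Helmbold, R. Sloan, and M. K. Warmuth, "Learning nested differences of intersection-closed concept classes," *Machine Learning*, 1990.

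[11] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[12] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[13] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[14] J. Achddou, N. Cesa-Bianchi, and H. Qiu, "Distributed online optimization with stochastic agent availability," arXiv:2411.16477, 2024.

[15] T. Ortega and H. Jafarkhani, "Decentralized parameter-free online learning," arXiv:2510.15644, 2025.

[16] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, 2022.

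[17] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[18] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[19] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, 1995.

[20] A. Naor, "A spectral gap precludes low-dimensional embeddings," *SoCG*, 2017.

[21] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," *STOC*, 1983.

[22] P. Buneman, "A note on the metric properties of trees," *J. Combin. Theory Ser. B*, 1974.

[23] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, 2012.

[24] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.
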